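\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Th}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lm}{Lemma}
\newtheorem{co}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Pc}{\mathrm{P}_{\rm c}}
\newcommand{\GD}{G_{\rm DK}}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\Hd}{\mathcal H^2}

\begin{document}
\title{The Reliability Function for Gaussian Channels with Memory and Noiseless Feedback at Rates above the Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study additive Gaussian noise channels with memory, with or without noiseless feedback, under a power constraint on every transmitted sequence. For any positive definite noise covariance, a convex program determines the optimal probability of correct decoding at block length $n$ within a factor ${\rm e}^7n$. For every stationary Gaussian noise with positive innovation variance, and every feedback delay, we determine the optimal exponent function at all rates. For rational spectra without zeros or poles on the unit circle, the exponent with feedback is the value of a finite-dimensional convex problem. Oohama's theorem is the case of white noise without feedback.
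\end{abstract}

\section{Introduction}

At rates above the capacity of a discrete memoryless channel (DMC), the probability of correct decoding decays exponentially. Arimoto \cite{ari} bounded the exponent and Dueck and K\"orner \cite{dk} determined it. Feedback does not change this exponent \cite{ck}. Oohama \cite{ooh} determined the exponent for the additive white Gaussian noise (AWGN) channel without feedback. He expressed it as a minimum over Gaussian test channels and solved the minimization explicitly.

Later work has refined the memoryless theory. Cheng and Nakibo\u{g}lu \cite{cn} added a polynomial prefactor to the converse for constant composition codes, and noted that their method applies to the AWGN channel. Nakibo\u{g}lu \cite{nak} computed the underlying Augustin capacity for parallel Gaussian channels. Joudeh and Tan \cite{jt} studied the critical rate above which the exponent of a DMC is linear. Fong and Tan \cite{ft} proved the strong converse for parallel Gaussian channels with feedback.

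When the noise has memory, feedback can increase the capacity, and the channel no longer splits into independent frequency components. Cover and Pombra \cite{cp} gave an $n$-letter formula for the feedback capacity, and Kim \cite{kim} gave a spectral formula for stationary noise. Finite-dimensional formulas for rational spectra were developed in \cite{ykt,kim,gat,skh}. We know of no earlier determination of the exponent above this capacity.

In this paper we remove from Oohama's theorem both the assumption of white noise and the absence of feedback. The feedback is noiseless throughout. The power constraint is imposed on every transmitted sequence, as in \cite{ooh}; under a constraint on expected power the strong converse fails even for the AWGN channel with feedback \cite{tft}. We prove three results.

First, for every positive definite noise covariance and every block length $n$, a convex program of Dueck--K\"orner type gives the exponent with error at most $(\log n+7)/n$. Second, for stationary noise with positive innovation variance, we obtain a spectral formula for the limiting exponent, for every feedback delay. Third, we evaluate this formula when there is no feedback, and when the spectrum is rational with no zeros or poles on the unit circle. For nonwhite first-order noise with unit delay, the exponent has the form of the white noise exponent just above the capacity, but not at high rates.

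Our converse conditions on the event of correct decoding, a change of measure in the manner of Gu and Effros \cite{ge} and Tyagi and Watanabe \cite{tw}. It then passes to a Gaussian law as in \cite{cp}. Our direct part combines the encoders of \cite{cp} with the stochastic decoder of Yassaee, Aref, and Gohari \cite{yag}. No law of large numbers is available for a general covariance, and we use log-concavity instead.

\section{The Capacity of Gaussian Channels with Memory and Feedback}

Logarithms are natural, and $R,\Gamma>0$. We consider the channel
\[
Y^n=FX^n+Z^n,\qquad Z^n\sim\mathcal N(0,K),\quad K\succ0,
\]
where $F$ is a real $n\times n$ matrix. A \emph{feedback schedule} is a sequence of integers $0\le\tau(1)\le\dots\le\tau(n)<n$ such that $F_{tj}=0$ whenever $t\le\tau(j)$. The message $m$ is uniform on $\{1,\dots,M\}$ and independent of $Z^n$. The encoder sends $X_j=\varphi_j(m,Y^{\tau(j)})$, subject to
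\[
\sum_{j=1}^n\varphi_j(m,y^{\tau(j)})^2\le n\Gamma\quad\text{for all }m,\ y^n .
\]
The decoder outputs $\psi(Y^n)$, and $\Pc=\Pr\{\psi(Y^n)=m\}$. This model includes intersymbol interference, multiple antennas, and delayed or intermittent feedback. Define
\[
G^{(n)}(R,\Gamma)=\inf_{(\varphi,\psi):\,M\ge{\rm e}^{nR}}\Bigl(-\frac1n\log\Pc\Bigr).
\]

Let $X^{[t]}=(X_j:\tau(j)<t)$ denote the inputs chosen before $Y_t$ is observed. Let $p(y|x)$ be the density of $Z^n$ at $y-Fx$. Since $Z^t$ is a function of $(X^{[t]},Y^t)$, this density factors as $\prod_tp(y_t|x^{[t]},y^{t-1})$. Hence the message and the output have joint density $p(y|\varphi(m,y))/M$.

By the \emph{stationary channel with delay} $d\in\{1,2,\dots,\infty\}$ we mean the case where $F=I$, $\tau(j)=\max\{j-d,0\}$, and $Z$ is a centered stationary Gaussian process. Thus $d=1$ is ordinary feedback and $d=\infty$ is no feedback. Let $S$ be the density of the absolutely continuous part of the spectral measure. The symbol $\int$ without a differential denotes the average over the unit circle. We always assume that the innovation variance
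\[
\sigma^2=\exp\int\log S
\]
is positive.

Let $\Hd$ be the Hardy space of power series in the delay operator $z$ with real square-summable coefficients, and put $z^\infty\Hd=\{0\}$. Let $H\in\Hd$ be the outer function with $|H|^2=S$ and $H(0)=\sigma$. Let $H_n$ be its $n\times n$ lower triangular Toeplitz matrix. By the Wold decomposition and the Szeg\H{o}--Kolmogorov formula \cite{gs}, the covariance $K_n$ of $Z^n$ satisfies
\begin{equation}
K_n\succeq K_n':=H_nH_n\tp,\qquad \det K_n'=\sigma^{2n},\qquad
\log\frac{\det K_n}{\det K_n'}=o(n). \label{eq:wold}
\end{equation}

Below, $v$ always denotes a nonnegative even function on the circle. Set
\[
C_d(\Gamma)=\sup\Bigl\{\frac12\int\log\frac{|H+B|^2+v}{S}:\ B\in z^d\Hd,\ \int(|B|^2+v)\le\Gamma\Bigr\}.
\]
For $d=\infty$ this is the water-filling capacity. For $d=1$ it is Kim's expression for the feedback capacity \cite{kim}, his filter being $B/H$. Our proofs do not use these identifications.

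We write $G^*(R,\Gamma)=\lim_nG^{(n)}(R,\Gamma)$ when the limit exists. After maximizing over one of its two parameters, Oohama's formula reads as follows.

\begin{Th}[Oohama \cite{ooh}]\label{th:ooh}
For white noise and $d=\infty$, we have $G^*(R,\Gamma)=G_{\rm W}(R,\Gamma/\sigma^2)$, where
\[
G_{\rm W}(R,P)=\max_{\nu\ge0}\Bigl\{\frac12\log\frac{1+\nu{\rm e}^{2R}}{1+\nu}-\frac{\nu P}2\Bigr\}.
\]
\end{Th}

\section{Main Results}

We begin with the general channel. For a centered Gaussian law $q$ of $(X^n,Y^n)$, set
\[
N_t=\Var_q(Y_t|X^{[t]},Y^{t-1}),\qquad T_t=\Var_q(Y_t|Y^{t-1}).
\]
Let $\mathcal G_n$ be the set of such laws with all $N_t>0$. Write $q(y\|x)=\prod_tq(y_t|x^{[t]},y^{t-1})$, with a fixed linear version of each conditional mean. With $Z=Y-FX$, define
\begin{align*}
I(q)&=\E_q\log\frac{q(Y\|X)}{q(Y)}=\frac12\sum_t\log\frac{T_t}{N_t},\\
D(q)&=\E_q\log\frac{q(Y\|X)}{p(Y|X)}
=\frac12\Bigl[\E_qZ\tp K^{-1}Z-n+\log\det K-\sum_t\log N_t\Bigr].
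\end{align*}
Here $I(q)$ is the directed information. With $[t]^+=\max\{t,0\}$, set
\[
\GD^{(n)}(R,\Gamma)=\frac1n\inf_{q\in\mathcal G_n:\ \E_q\|X\|^2\le n\Gamma}\bigl\{D(q)+[nR-I(q)]^+\bigr\}.
\]
Each of $N_t$ and $T_t$ is a minimum of linear functions of the covariance matrix of $q$. Hence $D$ and $D-I$ are convex in that matrix, and the minimization is a convex program. In particular, $\GD^{(n)}$ is convex and nonincreasing in $\Gamma$. It is also $1$-Lipschitz in $R$.

\begin{Th}\label{th:dir}
For every $n$, $F$, $K\succ0$ and feedback schedule,
\[
G^{(n)}(R,\Gamma)\le\GD^{(n)}(R,\Gamma)+\frac{\log n+7}{n}.
\]
\end{Th}

This theorem is proved in the Appendix. All the remaining results are proved in Section \ref{sec:pf}.

\begin{Th}\label{th:con}
For every $n$, $F$, $K\succ0$ and feedback schedule,
\[
G^{(n)}(R,\Gamma)\ge\GD^{(n)}(R,\Gamma).
\]
\end{Th}

We next treat the stationary channel with delay $d$. A \emph{test process} is a centered jointly stationary Gaussian pair $(X,W)$ with a spectral density matrix, such that the density of $W$ is bounded and
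\[
N:=\Var(W_0|W_{<0},X_{<d})>0 .
\]
Its output is $Y=X+HW$. We put
\[
T:=\sigma^{-2}\Var(Y_0|Y_{<0})=\exp\int\log(S_Y/S),
\]
where $S_Y$ is the spectral density of $Y$. Define
\begin{equation}
\GD(R,\Gamma)=\inf\ \frac12\Bigl[\E W_0^2-1-\log\min\{N,{\rm e}^{-2R}T\}\Bigr], \label{eq:gdk}
\end{equation}
where the infimum is over test processes with $\E X_0^2\le\Gamma$. We call the noise \emph{smooth} if its spectral measure has no singular part and $S$ is positive and twice continuously differentiable.

\begin{pro}\label{pro:lim}
We have $G^{(n)}\ge\GD$ for every $n$, and $\limsup_n\GD^{(n)}\le\GD$. For smooth noise, $\GD^{(n)}\le\GD+O(1/n)$.
\end{pro}

To evaluate $\GD$, define for $\mu>0$
\begin{equation}
\Psi(\mu)=\inf\int\Bigl(|A|^2+\mu|B|^2+\frac{\mu v}{1+\mu S}\Bigr). \label{eq:psi}
\end{equation}
The infimum is over the triples $(A,B,v)$ of finite cost that satisfy
\begin{equation}
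A\in\Hd,\quad A(0)=1,\quad B\in z^d\Hd,\quad
\int\log\frac{|HA+B|^2+v}{S}\ge2R . \label{eq:feas}
\end{equation}

\begin{pro}\label{pro:psi}
$\Psi(\mu)$ equals the infimum of $\E W_0^2+\mu\E X_0^2$ over test processes with $N\ge1$ and $T\ge{\rm e}^{2R}$. In particular, $\Psi$ is concave.
\end{pro}

The following is our main theorem.

\begin{Th}\label{th:main}
For every stationary Gaussian noise with $\sigma^2>0$ and every $d\in\{1,2,\dots,\infty\}$, the limit $G^*$ exists and
\begin{equation}
G^*(R,\Gamma)=\GD(R,\Gamma)=\sup_{\mu>0}\Bigl\{\frac12\log\Psi(\mu)-\frac{\mu\Gamma}2\Bigr\}. \label{eq:main}
\end{equation}
It is positive if and only if $R>C_d(\Gamma)$. Every code of length $n$ and rate at least $R$ satisfies $\Pc\le{\rm e}^{-nG^*}$. For smooth noise, there are such codes with $\Pc\ge c\,n^{-1}{\rm e}^{-nG^*}$, where $c>0$ does not depend on $n$.
\end{Th}

We now solve the variational problem (\ref{eq:psi}). Scaling the noise is equivalent to scaling $\Gamma$, so in parts b) and c) below we normalize $\sigma=1$. Set
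\[
\omega(\mu)=\exp\int\log(1+\mu S).
\]
For $u=(u_0,\dots,u_k)\in\mathbb R^{k+1}$, write $u^+=(u_0,\dots,u_{k-1})$ and $u^-=(u_1,\dots,u_k)$.

\begin{Th}\label{th:exp}
\mbox{}
\begin{itemize}
\item[a)] Let $d=\infty$, and define $L$ by $\int[\log(L/S)]^+=2R$. Then
\[
\log\Psi(\mu)=\int\log\frac{1+\mu\max\{L,S\}}{1+\mu S}.
\]

\item[b)] Let $d<\infty$ and $H=\alpha(z)/\beta(z)$, where $\alpha,\beta$ are real polynomials with constant term $1$ and no zeros in $|z|\le1$. Let $a,b\in\mathbb R^{k+1}$, $k\ge1$, be the coefficient vectors of $\alpha(z)$ and $z^{d-1}\beta(z)$, padded with zeros. For a symmetric $k\times k$ matrix $\Lambda$, put
\[
Q_\theta(y,u)=(y-b\cdot u)^2+\mu(a\cdot u)^2+(u^-)\tp\Lambda u^--\theta\,(u^+)\tp\Lambda u^+ .
\]
Then $\Psi(\mu)=1+({\rm e}^{2R}-1)\kappa$, where $\kappa$ is the largest number for which some $\Lambda\succeq0$ satisfies
\begin{equation}
Q_1(0,u)\ge0,\qquad Q_{{\rm e}^{-2R}}(y,u)\ge\kappa y^2\qquad\text{for all }y,u. \label{eq:lmi}
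\end{equation}

\item[c)] Let $d=1$ and $H=(1+\alpha z)/(1+\beta z)$ with distinct $\alpha,\beta\in(-1,1)$. Put $x={\rm sgn}(\beta-\alpha){\rm e}^{-R}$ and $h=H(x)$. If
\begin{equation}
\beta^2+\mu\alpha^2+\mu h|\beta-\alpha|{\rm e}^R\le\omega(\mu), \label{eq:reg}
\end{equation}
then $\Psi(\mu)=\dfrac{1+\mu h^2{\rm e}^{2R}}{1+\mu h^2}$. Otherwise $\Psi(\mu)=\dfrac{\beta^2+\mu{\rm e}^{2R}}{\omega(\mu)}$.
\end{itemize}
\end{Th}

The conditions (\ref{eq:lmi}) are linear matrix inequalities jointly in $(\mu,\kappa,\Lambda)$. In case b), therefore, $G^*$ is the value of a single finite-dimensional convex problem.

Part a) of the next corollary contains Theorem \ref{th:ooh}. Parts b) and c) describe behavior that does not occur for white noise.

\begin{co}\label{co}
\mbox{}
\begin{itemize}
\item[a)] For white noise, $G^*(R,\Gamma)=G_{\rm W}(R,\Gamma/\sigma^2)$ for every $d$.

\item[b)] In Theorem \ref{th:exp} c), we have $G^*(R,\Gamma)\le G_{\rm W}(R,\Gamma/h^2)$. Equality holds on some interval $C_1(\Gamma)<R<R_1$. The inequality is strict for all sufficiently large $R$.

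\item[c)] Let $H$ be a polynomial of degree $k\ge d$ with leading coefficient $h_k$. Let $\mu_0>0$ minimize $\frac12\log\frac{\omega(\mu)}{\mu\sigma^2}+\frac{\mu\Gamma}2$, and let $C^*$ be the minimum. Then
\[
G^*(R,\Gamma)=R-C^*\quad\text{whenever}\quad{\rm e}^R\ge\frac{\omega(\mu_0)}{\mu_0\sigma|h_k|}.
\]
\end{itemize}
\end{co}

\section{Proofs of Results}\label{sec:pf}

{\it Proof of Theorem \ref{th:con}:}
Fix a code. Let $\tilde\E$ denote expectation conditioned on correct decoding. Under this conditioning, $(m,Y)$ has density $p(y|\varphi(m,y))/(M\Pc)$ on the set $\{\psi(y)=m\}$, and $(X,Y)$ has finite second moments.

Let $q$ be the centered Gaussian law with the same second moments. Then $\E_q\|X\|^2\le n\Gamma$. If $N_t=0$, then $Y_t$ would equal a fixed linear function of $(X^{[t]},Y^{t-1})$ with probability at least $\Pc>0$ in the original channel. This is impossible because $K\succ0$. Hence $q\in\mathcal G_n$.

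Let $r(m,y)>0$ have total mass at most one on $\{\psi(y)=m\}$. Nonnegativity of divergence gives
\[
-\log\Pc\ge\tilde\E\log\frac{M\,r(m,Y)}{p(Y|X)} .
\]
We use two choices of $r$. The function $q(y\|\varphi(m,y))/M$ has mass one on the whole space, as one sees by integrating over $y_n,\dots,y_1$ in this order. The function $q(y)$ has mass one on $\{\psi(y)=m\}$.

In both cases the logarithm is a quadratic form in $(X,Y)$ plus a constant, so $\tilde\E$ may be replaced by $\E_q$. We obtain
\[
-\log\Pc\ge D(q),\qquad-\log\Pc\ge\log M+D(q)-I(q).
\]
Since $\log M\ge nR$, the theorem follows. \hfill\IEEEQED

\medskip
{\it Proof of Proposition \ref{pro:lim}:}
We first prove the lower bound. By (\ref{eq:wold}), the noise is the sum of a Gaussian vector with covariance $K_n'$ and an independent Gaussian vector. Fixing a suitable value of the latter turns any code into a code for the covariance $K_n'$ with no smaller $\Pc$. By Theorem \ref{th:con}, it suffices to show $\GD^{(n)}\ge\GD$ for the covariance $K_n'$.

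Take an admissible $q$, and put $W^n=H_n^{-1}(Y^n-X^n)$. Extend $X$ and $W$ by zero to all integer times. The sequence $X+HW$ vanishes for $t\le0$ and agrees with $Y^n$ for $1\le t\le n$. We call it $Y$.

Let $(\bar X,\bar W)$ be the stationary Gaussian pair with spectral density $n^{-1}\E_q\zeta\zeta^*$, where $\zeta=\sum_t(X_t,W_t)\tp z^t$. This density is bounded. Put $\bar Y=\bar X+H\bar W$. Let $\ell_t$ be any finite time-invariant linear combination of shifts of $X,W,Y$, and let $\bar\ell_t$ be its stationary counterpart. By Parseval's identity,
\[
\E\bar\ell_0^{\,2}=\frac1n\sum_{t\in\mathbb Z}\E_q\ell_t^2 .
\]
If $\ell_t$ is $W_t$ minus a combination of $W_{<t}$ and $X_{<t+d}$, then $\E_q\ell_t^2\ge N_t/\sigma^2$ for $1\le t\le n$. If $\ell_t$ is $Y_t$ minus a combination of $Y_{<t}$, then $\E_q\ell_t^2\ge T_t$ for these $t$. By the arithmetic--geometric mean inequality, $(\bar X,\bar W)$ is a test process with
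\[
\log N\ge\frac1n\sum_t\log\frac{N_t}{\sigma^2},\qquad
\log T\ge\frac1n\sum_t\log\frac{T_t}{\sigma^2}.
\]
Moreover $\E\bar X_0^2\le\Gamma$ and $n\E\bar W_0^2=\E_qZ\tp(K_n')^{-1}Z$. Its objective in (\ref{eq:gdk}) is therefore at most $n^{-1}\{D(q)+[nR-I(q)]^+\}$. This proves the lower bound.

Conversely, take a test process with $\E X_0^2\le\Gamma$, and let $q$ be the law of $(X^n,Y^n)$. Conditioning on more variables reduces variance, so $N_t\ge\sigma^2N$ and $T_t\ge\sigma^2T$. Let $\tilde Z$ consist of the coordinates $1,\dots,n$ of $HW$. Then $\GD^{(n)}$ exceeds the objective in (\ref{eq:gdk}) by at most
\begin{equation}
\frac1{2n}\Bigl[\E\tilde Z\tp K_n^{-1}\tilde Z-n\E W_0^2+\log\frac{\det K_n}{\det K_n'}\Bigr]. \label{eq:err}
\end{equation}

Write $\tilde Z=H_nW^n+Z^\circ$, where $Z^\circ$ is the contribution of $W_{\le0}$. If $c$ bounds the spectral density of $W$, then $\Cov Z^\circ\preceq c(K_n-K_n')$. Using $1-s\le-\log s$, we get
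\[
\E(Z^\circ)\tp K_n^{-1}Z^\circ\le c\tr(I-K_n^{-1}K_n')\le c\log\frac{\det K_n}{\det K_n'}=o(n).
\]
Also $H_n\tp K_n^{-1}H_n\preceq I$. By Minkowski's inequality, (\ref{eq:err}) is at most $o(1)$. This proves $\limsup_n\GD^{(n)}\le\GD$.

Now let the noise be smooth. The Fourier coefficients $c_j$ of $1/S$ satisfy $\gamma:=\sum_j|jc_j|<\infty$. Let $\Theta=(c_{s-t})_{1\le s,t\le n}$. For any $w\in\mathbb R^n$, the vector $H_n^{-1}w$ is a truncation of the sequence $w/H$. Hence $K_n^{-1}\preceq(K_n')^{-1}\preceq\Theta$.

For a stationary process with autocovariances $r_j$ and spectral density $\tilde S$, the covariance matrix $\tilde K_n$ satisfies
\[
\tr(\Theta\tilde K_n)=\sum_{|j|<n}(n-|j|)c_jr_j\le n\int\frac{\tilde S}{S}+\gamma r_0 .
\]
Applied to $HW$, this gives $\E\tilde Z\tp K_n^{-1}\tilde Z\le(n+\gamma\max S)\E W_0^2$. Applied to $Z$, it gives
\[
\log\frac{\det K_n}{\det K_n'}\le\tr\bigl((K_n')^{-1}K_n\bigr)-n\le\gamma\max S .
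\]
Since $N\le\E W_0^2$, the quantity $\E W_0^2$ is bounded over all test processes whose objective is at most $\GD+1$. Thus (\ref{eq:err}) is at most $O(1/n)$ uniformly over them, which proves the last assertion. \hfill\IEEEQED

\medskip
{\it Proof of Proposition \ref{pro:psi}:}
Take a test process with $N\ge1$ and $T\ge{\rm e}^{2R}$. Put
\[
U_t=N^{-1/2}\bigl(W_t-\E[W_t|W_{<t},X_{<t+d}]\bigr).
\]
For $s<t$, the variable $U_s$ is a function of the conditioning variables, so $U$ is standard white noise. The projections of $W$ and $X$ on the closed span of $U$ are $\sqrt NAU$ and $\sqrt NBU$, with $A\in\Hd$, $A(0)=1$ and $B\in z^d\Hd$.

Since $N\ge1$, the spectral matrix of $(W,X)$ equals that of $(AU,BU)$ plus a positive semidefinite matrix. Regard the latter as the spectral matrix of a pair $(W',X')$, and let $v$ be the spectral density of $HW'+X'$. Then $S_Y=|HA+B|^2+v$, so (\ref{eq:feas}) holds. The Cauchy--Schwarz inequality gives
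\begin{equation}
v\le(S+1/\mu)(S_{W'}+\mu S_{X'}). \label{eq:cs}
\end{equation}
Hence $\E W_0^2+\mu\E X_0^2\ge\Psi(\mu)$.

For the reverse inequality we use the following elementary fact:
\begin{equation}
w\mapsto\log(|w|^2+s)\ \text{ is $s^{-1/2}$-Lipschitz on }\mathbb C. \label{eq:lip}
\end{equation}
Take a feasible triple. Adding $\varepsilon>0$ to $v$ makes the inequality in (\ref{eq:feas}) strict and raises the cost by at most $\mu\varepsilon$. Next truncate $v$ at a high level, and replace $A$ by a Taylor polynomial $A_j$ of high degree. These two steps do not raise the cost. They preserve (\ref{eq:feas}), by monotone convergence, by (\ref{eq:lip}), and because $HA_j\to HA$ in $L^1$. So we may assume that $A$ and $v$ are bounded.

With independent standard white noises $U$ and $V$, set
\[
W=AU+\frac{\mu\bar H\sqrt v}{1+\mu S}V,\qquad X=BU+\frac{\sqrt v}{1+\mu S}V ,
\]
where $\bar H$ is the complex conjugate of $H$ on the circle. The density of $W$ is bounded, and $Y=(HA+B)U+\sqrt v\,V$. Hence $T\ge{\rm e}^{2R}$. The variables $W_{<0}$, $X_{<d}$ and $W_0-U_0$ are functions of $(U_{<0},V)$, so $N\ge1$. Finally, $\E W_0^2+\mu\E X_0^2$ equals the cost in (\ref{eq:psi}). \hfill\IEEEQED

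\medskip
{\it Proof of Theorem \ref{th:main}:}
Theorems \ref{th:dir} and \ref{th:con} and Proposition \ref{pro:lim} give $G^*=\GD=\lim_n\GD^{(n)}$, together with both bounds on $\Pc$. Thus $G^*$ is continuous in $R$, and it is finite, convex and nonincreasing in $\Gamma>0$. It follows that
\[
G^*(R,\Gamma)=\sup_{\mu>0}\Bigl\{\inf_{\Gamma'>0}\Bigl[\GD(R,\Gamma')+\frac{\mu\Gamma'}2\Bigr]-\frac{\mu\Gamma}2\Bigr\}.
\]
The inner infimum is that of $\frac12[\E W_0^2+\mu\E X_0^2-1-\log\min\{N,{\rm e}^{-2R}T\}]$ over all test processes. Minimizing over the scalar multiples of one test process gives
\[
\frac12\log\frac{\E W_0^2+\mu\E X_0^2}{\min\{N,{\rm e}^{-2R}T\}}.
\]
By Proposition \ref{pro:psi}, the infimum of this expression is $\frac12\log\Psi(\mu)$. This proves (\ref{eq:main}).

If $R<C_d(\Gamma)$, a triple with $A=1$ shows that $\Psi(\mu)\le1+\mu\Gamma$. Hence $G^*=0$. By continuity the same holds at $R=C_d(\Gamma)$.

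Conversely, suppose that $G^*=0$, so that $\Psi(\mu)\le{\rm e}^{\mu\Gamma}$. As $\mu\to0$, choose feasible triples of cost at most $1+\mu\Gamma+O(\mu^2)$. Since $\int|A|^2=1+\int|A-1|^2$, we have
\[
\int|A-1|^2=O(\mu),\qquad\int\Bigl(|B|^2+\frac v{1+\mu S}\Bigr)\le\Gamma+O(\mu).
\]
Fix $\theta\in(0,1)$ and put
\[
B'=(1-\theta)B,\qquad v'=\frac{(1-\theta)^2v}{1+\mu S}+\theta\Gamma .
\]
For small $\mu$ we have $\int(|B'|^2+v')\le\Gamma$. Also
\[
|HA+B|^2+v\le(1-\theta)^{-2}(1+\mu S)(|HA+B|^2+v').
\]
By (\ref{eq:feas}) and (\ref{eq:lip}),
\[
2R\le2C_d(\Gamma)-2\log(1-\theta)+\int\log(1+\mu S)+\frac{\|H\|_2\|A-1\|_2+\theta\|B\|_2}{\sqrt{\theta\Gamma}} .
\]
Letting $\mu\to0$ and then $\theta\to0$ gives $R\le C_d(\Gamma)$. \hfill\IEEEQED

\medskip
{\it Proof of Theorem \ref{th:exp} a):}
Here $B=0$. Put $r=1+v/(S|A|^2)\ge1$ and $\delta=\int\log|A|^2$. Since $A(0)=1$, we have $\delta\ge0$. Condition (\ref{eq:feas}) reads $\delta+\int\log r\ge2R$. By Jensen's inequality, the cost satisfies
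\[
\int|A|^2\frac{1+\mu Sr}{1+\mu S}\ge\exp\Bigl\{\delta+\int\log\frac{1+\mu Sr}{1+\mu S}\Bigr\}.
\]
Let $\rho=\mu L/(1+\mu L)$. The function $\log(1+\mu Sr)-\rho\log r$ is convex in $\log r$. Over $r\ge1$ it is minimized at $r^*=\max\{L/S,1\}$, and $\int\log r^*=2R$. Therefore
\[
\int\log(1+\mu Sr)\ge\int\log(1+\mu Sr^*)-\rho\delta .
\]
As $\rho<1$, the stated value is a lower bound. It is attained by $r=r^*$ and the outer function $A$ with $A(0)=1$ and $|A|^2$ proportional to $(1+\mu S)/(1+\mu Sr^*)$. \hfill\IEEEQED

\medskip
{\it Proof of Theorem \ref{th:exp} b):}
We use Proposition \ref{pro:psi}. As in the capacity computations \cite{ykt,kim,gat,skh}, we track the covariance of a channel state given the past outputs.

For a test process, define the stationary sequence $\eta$ by $(\alpha(z)\eta)_t=X_{t+d-1}$, and put $\mathbf s_t=(\eta_t,\dots,\eta_{t-k})$. The whitened output $Y'=Y/H$ has the same past as $Y$, and
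\begin{equation}
X_{t+d-1}=a\cdot\mathbf s_t,\qquad Y_t'=b\cdot\mathbf s_t+W_t,\qquad T=\Var(Y_0'|Y'_{<0}). \label{eq:ss}
\end{equation}

\emph{Lower bound.} Let $N\ge1$ and $T\ge{\rm e}^{2R}$. Let $(\kappa,\Lambda)$ satisfy (\ref{eq:lmi}). We may assume $\kappa\ge0$, since $(0,0)$ is feasible.

The variables $\mathbf s_0$ and $Y'_{<0}$ are functions of $(W_{<0},X_{<d})$. Since $N\ge1$, after enlarging the probability space we can split off from the innovation of $W_0$ a standard normal $U$ that is independent of $(\mathbf s_0,Y'_{<0},W_0-U)$. The residuals of $Y_0'$ and $\mathbf s_0$ given $Y'_{<0}$ then have the form
\[
U+y\xi\qquad\text{and}\qquad u\xi+\mathbf r .
\]
Here $y=\sqrt{T-1}$, the vector $u\in\mathbb R^{k+1}$ is deterministic, $\xi$ is standard normal, and $U,\xi,\mathbf r$ are independent. Passing to residuals reduces second moments, so (\ref{eq:ss}) gives
\begin{equation}
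\E W_0^2+\mu\E X_0^2\ge1+(y-b\cdot u)^2+\mu(a\cdot u)^2+\E\bigl[(b\cdot\mathbf r)^2+\mu(a\cdot\mathbf r)^2\bigr]. \label{eq:cost}
\end{equation}

Stationarity gives $\Cov(\mathbf s_0^-|Y'_{<0})=\Cov(\mathbf s_0^+|Y'_{\le0})$. Since $\Var(\xi|U+y\xi)=1/T$, this says
\[
u^-(u^-)\tp+\Cov\mathbf r^-=T^{-1}u^+(u^+)\tp+\Cov\mathbf r^+ .
\]
Hence the right side of (\ref{eq:cost}) equals $1+Q_{1/T}(y,u)+\E Q_1(0,\mathbf r)$. Because $\Lambda\succeq0$ and $1/T\le{\rm e}^{-2R}$, this is at least $1+\kappa y^2\ge1+({\rm e}^{2R}-1)\kappa$.

\emph{Upper bound.} The semidefinite dual of maximizing $({\rm e}^{2R}-1)\kappa$ under (\ref{eq:lmi}) is the following problem. Over independent centered Gaussian vectors $(y,\mathbf p)$ and $\mathbf r$ with $\E y^2={\rm e}^{2R}-1$, minimize
\begin{equation}
\E\bigl[(y-b\cdot\mathbf p)^2+\mu(a\cdot\mathbf p)^2+(b\cdot\mathbf r)^2+\mu(a\cdot\mathbf r)^2\bigr] \label{eq:dual}
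\end{equation}
subject to
\[
\Cov\mathbf p^-+\Cov\mathbf r^-\preceq{\rm e}^{-2R}\Cov\mathbf p^++\Cov\mathbf r^+ .
\]
This problem is strictly feasible: take $(y,\mathbf p)$ nondegenerate, and give $\mathbf r$ independent entries with variances $(k+1)c,kc,\dots,c$, where $c$ is large. By semidefinite duality under Slater's condition \cite{vb}, the two values agree and the largest $\kappa$ is attained. Strictly feasible points approach the infimum. So it suffices to build, from each of them, a test process with $N\ge1$, $T\ge{\rm e}^{2R}$ and cost equal to one plus (\ref{eq:dual}).

Fix such a point. Put $\mathbf u=\mathbf p+\mathbf r$ and $O=y+U$, with $U$ an independent standard normal variable. Then $\Var O={\rm e}^{2R}$, and the Cauchy--Schwarz inequality gives $\Cov(\mathbf p|O)\succeq{\rm e}^{-2R}\Cov\mathbf p$. Consequently
\[
\Sigma':=\Cov(\mathbf u^+|O)\succ\Sigma:=\Cov\mathbf u^-\succ0 .
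\]

Define a stationary Markov chain as follows. Given $\mathbf u_t^-\sim\mathcal N(0,\Sigma)$, draw $(\mathbf u_t,y_t,U_t)$ from the conditional law of $(\mathbf u,y,U)$. Set $O_t=y_t+U_t$ and
\[
\mathbf u_{t+1}^-=\Sigma(\Sigma')^{-1}\bigl(\mathbf u_t^+-\E[\mathbf u_t^+|O_t]\bigr)+\mathbf g_t ,
\]
where $\mathbf g_t$ is fresh Gaussian noise with covariance $\Sigma-\Sigma(\Sigma')^{-1}\Sigma\succ0$. The covariance $\Sigma$ is preserved and the driving noise is nondegenerate. Hence the chain is stable and its spectral densities are bounded.

Put $\mathbf e_t=\mathbf u_t^+-\mathbf u_{t+1}^-$. The vector $\mathbf u_{t+1}^-$ is uncorrelated with $O_t$, and its cross-covariance with $\mathbf u_t^+$ is $\Sigma$. Thus it is independent of $(O_t,\mathbf e_t)$. By the Markov property and induction, the pairs $(O_t,\mathbf e_t)$ are independent over $t$.

Now set $X_{t+d-1}=a\cdot\mathbf u_t$ and $W_t=O_t-b\cdot\mathbf u_t$. The cost $\E W_0^2+\mu\E X_0^2$ is one plus (\ref{eq:dual}). We have $N\ge1$, because $U_0$ is independent of $(W_{<0},X_{<d},W_0-U_0)$. The difference $\Delta_t=\mathbf s_t-\mathbf u_t$ satisfies
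\[
a\cdot\Delta_t=0,\qquad\Delta_{t+1}^-=\Delta_t^++\mathbf e_t .
\]
Since $\alpha$ has no zeros in $|z|\le1$, this recursion is stable, and $\Delta_t$ is a function of $\mathbf e_{<t}$. By (\ref{eq:ss}), $Y_t'=O_t+b\cdot\Delta_t$. Therefore
\[
T\ge\Var(Y_0'|O_{<0},\mathbf e_{<0})={\rm e}^{2R},
\]
which completes the proof. \hfill\IEEEQED

\medskip
{\it Proof of Theorem \ref{th:exp} c):}
Apply part b) with $k=1$ and $\Lambda=\lambda\ge0$. Changing the sign of $u_1$ if necessary, we may assume $\beta>\alpha$, so that $x={\rm e}^{-R}$. Put $w=\beta^2+\mu\alpha^2+\lambda$. The form $Q_\theta(0,\cdot)$ has matrix
\[
M_\theta=\begin{pmatrix}1+\mu-\theta\lambda&\beta+\mu\alpha\\ \beta+\mu\alpha&w\end{pmatrix}.
\]
With $c=1+\beta^2+\mu(1+\alpha^2)$, we have $\det M_1=w(c-w)-(\beta+\mu\alpha)^2$. This equals $\mu(\beta-\alpha)^2>0$ at $\lambda=0$. Its larger root in $w$ is the geometric mean over the circle of
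\[
c+2(\beta+\mu\alpha)\,{\rm Re}\,z=|1+\beta z|^2(1+\mu S),
\]
which is $\omega(\mu)$. So the first condition in (\ref{eq:lmi}) is equivalent to $\lambda\le\lambda_2:=\omega(\mu)-\beta^2-\mu\alpha^2$.

On $[0,\lambda_2]$ we have $M_{x^2}\succ0$, since $\det M_{x^2}=\det M_1+(1-x^2)\lambda w$. For given $\lambda$, the best $\kappa$ is
\[
\kappa(\lambda)=\min_uQ_{x^2}(1,u)=\frac{\det(M_{x^2}-bb\tp)}{\det M_{x^2}}
=\frac{\lambda\{\mu-x^2(w-\beta^2)\}}{\det M_{x^2}} .
\]
The unique minimizer is $u=M_{x^2}^{-1}b$, and $\kappa'(\lambda)=u_1^2-x^2u_0^2$. Direct computation gives
\begin{align*}
(u_1+xu_0)\det M_{x^2}&=\mu(\beta-\alpha)(1-\alpha x)+\lambda x(1-\beta x)>0,\\
(u_1-xu_0)\det M_{x^2}&=\mu(\beta-\alpha)(1+\alpha x)-\lambda x(1+\beta x).
\end{align*}
Thus $\kappa'(\lambda)$ has the sign of $\lambda_1-\lambda$, where $\lambda_1=\mu h(\beta-\alpha)/x$. The optimal $\lambda$ is $\min\{\lambda_1,\lambda_2\}$, and (\ref{eq:reg}) says that $\lambda_1\le\lambda_2$.

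On the line $u_1=xu_0$, the minimum of $Q_{x^2}(1,u)$ is $\mu h^2/(1+\mu h^2)$. Hence
\begin{equation}
\kappa(\lambda)\le\frac{\mu h^2}{1+\mu h^2},\quad\text{with equality if and only if }\lambda=\lambda_1 . \label{eq:line}
\end{equation}
This gives the first formula. At $\lambda=\lambda_2$ we have $\det M_1=0$ and $w=\omega(\mu)$. Then $1+(x^{-2}-1)\kappa=(\beta^2+\mu x^{-2})/\omega(\mu)$, which is the second formula. \hfill\IEEEQED

\medskip
{\it Proof of Corollary \ref{co}:}
a) Normalize $\sigma=1$. For $d=\infty$, Theorem \ref{th:exp} a) gives $\Psi=(1+\mu{\rm e}^{2R})/(1+\mu)$. For $d=1$, the pair $\Lambda=0$, $\kappa=\mu/(1+\mu)$ satisfies (\ref{eq:lmi}), so $\Psi$ is at least this value. Since $\Psi$ is nondecreasing in $d$, it does not depend on $d$.

b) By (\ref{eq:line}), $\Psi(\mu)\le\Psi_1(\mu):=(1+\mu h^2{\rm e}^{2R})/(1+\mu h^2)$, with equality exactly when (\ref{eq:reg}) holds. This gives the stated inequality.

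Since $\omega\ge1>\beta^2$, condition (\ref{eq:reg}) holds for small $\mu$, uniformly over bounded $R$. By concavity of $\Psi$, we have $G^*>0$ if and only if $h^2({\rm e}^{2R}-1)>\Gamma$. By Theorem \ref{th:main}, this inequality holds exactly for $R>C_1(\Gamma)$, and it becomes an equality at $R=C_1(\Gamma)$.

For $R>C_1(\Gamma)$, the unique maximizer $\mu_R$ of $\log\Psi_1(\mu)-\mu\Gamma$ solves
\[
(1+\mu h^2)(1+\mu h^2{\rm e}^{2R})=h^2({\rm e}^{2R}-1)/\Gamma .
\]
The supremum in (\ref{eq:main}) is also attained. So equality holds in b) if and only if $\mu_R$ satisfies (\ref{eq:reg}). As $R\downarrow C_1(\Gamma)$, we have $\mu_R\to0$, and (\ref{eq:reg}) holds. As $R\to\infty$, we have $h\to1$, and $\mu_R$ tends to the positive root of $\mu(1+\mu)=1/\Gamma$. Then (\ref{eq:reg}) fails.

c) As in (\ref{eq:cs}), every test process satisfies $S_Y\le(S+1/\mu)(S_W+\mu S_X)$. Proposition \ref{pro:psi} and Jensen's inequality give
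\begin{equation}
\Psi(\mu)\ge\mu c,\qquad c:=\sigma^2{\rm e}^{2R}/\omega(\mu). \label{eq:one}
\end{equation}
Let $X$ have spectral density $c/(1+\mu S)$, and let $W=\mu\bar HX$. This test process has $T={\rm e}^{2R}$ and cost $\mu c$. The variables $W_{<0}$, $X_{<d}$ and $W_0-\mu h_kX_k$ are functions of $X_{<k}$. Hence $N\ge\mu^2h_k^2c/\omega(\mu)$. It follows that equality holds in (\ref{eq:one}) when $\mu\sigma|h_k|{\rm e}^R\ge\omega(\mu)$.

If this last inequality is strict at $\mu_0$, it holds near $\mu_0$. Then $\mu_0$ is a local, and hence global, maximizer of the concave function in (\ref{eq:main}), and $G^*=R-C^*$. The boundary case follows by continuity in $R$. \hfill\IEEEQED

\appendix[Proof of Theorem \ref{th:dir}]

We need the following lemma. Its constant depends only on the dimension.

\begin{lm}\label{lm}
Let $f_1$ be a positive semidefinite quadratic form on $\mathbb R^{2n}$. Let each of $f_0,f_2,f_3$ be such a form plus a constant, with ${\rm e}^{-f_0-f_2}$ integrable. Let $P>0$, and let $\xi$ be a nondegenerate Gaussian vector with differential entropy ${\rm h}(\xi)$ and $\E f_1(\xi)\le P$. Then
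\[
J:=\int_{\{f_1\le P\}}{\rm e}^{-f_0-\max\{f_2,f_3\}}\,{\rm d}w
\ \ge\ \frac{\exp\bigl[{\rm h}(\xi)-\E f_0(\xi)-\max\{\E f_2(\xi),\E f_3(\xi)\}\bigr]}{50\,{\rm e}^2n}.
\]
\end{lm}

{\it Proof:}
For real $s,t$, set
\[
J(s,t)=\int_{\{f_1\le s\}}{\rm e}^{-f_0-\max\{f_2,f_3-t\}}\,{\rm d}w .
\]
The integrand, including the indicator of the domain, is jointly log-concave in $(w,s,t)$. Marginals of log-concave functions are log-concave by Pr\'ekopa's theorem \cite{pre}. Thus $J(s,t)$ is log-concave. It is finite, and positive for $s>0$. A supergradient $(\mu,\rho)$ of its logarithm at $(P,0)$ gives
\begin{equation}
J(s,t)\le J\,{\rm e}^{\mu(s-P)+\rho t}\quad\text{for all }s,t. \label{eq:sup}
\end{equation}
The function $J(s,t)$ is nondecreasing in both variables, and ${\rm e}^{-t}J(s,t)$ is nonincreasing in $t$. Hence $\mu\ge0$ and $0\le\rho\le1$. Put
\[
g_1=\mu(f_1-P),\qquad g_2=\rho(1-\rho)(f_3-f_2),\qquad g=f_0+g_1+(1-\rho)f_2+\rho f_3 .
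\]

We claim that for every closed axis-parallel unit square $\mathcal Q\subset\mathbb R^2$,
\begin{equation}
\int_{\{(g_1,g_2)\in\mathcal Q\}}{\rm e}^{-g}\,{\rm d}w\le{\rm e}^2J . \label{eq:cell}
\end{equation}
Suppose first that $\mu>0$ and $0<\rho<1$. There are $j$ and $t$ such that, on the domain in (\ref{eq:cell}),
\[
j-1\le g_1\le j,\qquad-\frac1\rho\le f_3-f_2-t\le\frac1{1-\rho}.
\]
On this domain, $f_1\le s:=P+j/\mu$ and $\rho(f_3-f_2-t)\ge[f_3-f_2-t]^+-1$. Hence
\[
g\ge f_0+\max\{f_2,f_3-t\}+j+\rho t-2,
\]
and (\ref{eq:sup}) gives (\ref{eq:cell}).

In the boundary cases the corresponding $g_i$ vanishes identically. If $\mu=0$, take $j=0$ and let $s\to\infty$ in (\ref{eq:sup}). If $\rho=0$ or $\rho=1$, divide (\ref{eq:sup}) by ${\rm e}^{\rho t}$ and let $t\to\infty$ or $t\to-\infty$, respectively. Monotone convergence then gives (\ref{eq:cell}) in the same way.

Both $g_1$ and $g_2$ are bounded on the set $\{g\le g(0)+1\}$. By (\ref{eq:cell}), this set has finite volume. So the quadratic part of $g$ is positive definite, and $\Xi=\int{\rm e}^{-g}\,{\rm d}w$ is finite.

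Under the density ${\rm e}^{-g}/\Xi$, choose linear coordinates $\zeta$ that are standard normal. Each of $g_1$, $(1-\rho)f_2$ and $\rho f_3$ equals $\zeta\tp C\zeta/2$ plus a constant, for some $0\preceq C\preceq I$. Each therefore has variance $\tr(C^2)/2\le n$. Since $g_2=(1-\rho)\cdot\rho f_3-\rho\cdot(1-\rho)f_2$, we also have $\Var g_2\le n$.

By Chebyshev's inequality, $(g_1,g_2)$ lies in a square of side $4\sqrt n$ with probability at least $1/2$. This square is covered by at most $25n$ unit squares. Hence (\ref{eq:cell}) gives $\Xi\le50{\rm e}^2nJ$. Finally, nonnegativity of divergence gives
\[
\log\Xi\ge{\rm h}(\xi)-\E g(\xi)\ge{\rm h}(\xi)-\E f_0(\xi)-\max\{\E f_2(\xi),\E f_3(\xi)\},
\]
which proves the lemma. \hfill\IEEEQED

\medskip
{\it Proof of Theorem \ref{th:dir}:}
Fix $q\in\mathcal G_n$ with $\E_q\|X\|^2\le n\Gamma$. Generate the variables in the order prescribed by the feedback schedule. Under $q$, the input $X_j$ is a linear function of $(X^{j-1},Y^{\tau(j)})$ plus a multiple, possibly zero, of a fresh standard normal variable $V_j$. Thus $X=x(V,Y)$ for a linear map $x$ whose $j$th component depends only on $(V^j,Y^{\tau(j)})$. The pair $(V,Y)$ has the nondegenerate Gaussian density
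\[
q(v,y)=\phi(v)\,q(y\|x(v,y)),
\]
where $\phi$ is the standard normal density on $\mathbb R^n$.

Let $M=\lceil{\rm e}^{nR}\rceil$, and draw $V(1),\dots,V(M)$ independently from $\phi$. For message $m$, the encoder sends the components of $x(V(m),Y)$. From the first time at which this would exceed the energy $n\Gamma$, it sends zeros instead. The power constraint therefore always holds. Given $V(m)=v$, the output density equals $p(y|x(v,y))$ at every $y$ with $\|x(v,y)\|^2\le n\Gamma$.

Put $\ell(v,y)=q(v|y)/\phi(v)$. The decoder chooses $m'$ with probability proportional to $\ell(V(m'),y)$. Given $V(m)=v$ and $Y=y$, each competing weight has mean one. By Jensen's inequality and $M-1\le{\rm e}^{nR}$, the decoder is correct with probability at least
\[
\frac{\ell(v,y)}{\ell(v,y)+M-1}\ge\frac12\min\{1,{\rm e}^{-nR}\ell(v,y)\}.
\]
The average probability of correct decoding is thus at least
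\[
\frac12\iint_{\|x(v,y)\|^2\le n\Gamma}p(y|x(v,y))\min\{\phi(v),{\rm e}^{-nR}q(v|y)\}\,{\rm d}v\,{\rm d}y .
\]

Apply Lemma \ref{lm} with $\xi=(V,Y)\sim q$, $P=n\Gamma$, and
\[
f_0=-\log p(y|x(v,y)),\quad f_1=\|x(v,y)\|^2,\quad f_2=-\log\phi(v),\quad f_3=nR-\log q(v|y).
\]
The function ${\rm e}^{-f_0-f_2}$ is a probability density. The two factorizations $q(v,y)=\phi(v)q(y\|x)=q(y)q(v|y)$ give
\[
\E(f_0+f_2)-{\rm h}(\xi)=D(q),\qquad\E(f_0+f_3)-{\rm h}(\xi)=D(q)+nR-I(q).
\]
Some codebook does at least as well as the average, and maximum likelihood decoding does at least as well as the stochastic decoder. We obtain a deterministic code with
\[
\Pc\ge\frac{\exp\{-D(q)-[nR-I(q)]^+\}}{100\,{\rm e}^2n}.
\]
Since $100{\rm e}^2<{\rm e}^7$, taking the infimum over $q$ completes the proof. \hfill\IEEEQED

\end{document}
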